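# Exact *p*-values and model selection for polynomial exponential families of unrestricted dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $\mathcal M_k$ be the exponential family on $[0,1]$ generated by the first $k$ Legendre polynomials and let $\Lambda_{n,k}$ be the likelihood ratio statistic for testing uniformity within it. Selection criteria based on $p$-values use the null tail of $\Lambda_{n,k}$ at arguments of the order of the sample size $n$, and replace it there by the chi-squared tail. We determine the true tail, by matching finite-sample bounds valid for $k$ up to a multiple of $n$. Its exponent is the chi-squared exponent divided by $1+k^2/(16n)$. For a general null distribution the correction is expressed through logarithmic capacity. Thus the test loses Bahadur efficiency when $k$ reaches the order $\sqrt n$. We then prove that the degree with the smallest exact $p$-value is a strongly consistent estimator of the true degree, with no penalty and no upper bound on $k$. When no model on the list is true, the same rule oversmooths: for smoothness $s\ge1$ the Kullback–Leibler loss of the post-model-selection estimator has exact order $n^{-s/(s+1)}$.

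**Keywords** Bahadur efficiency · Exponential family · Large deviations · Likelihood ratio test · Logarithmic capacity · Model selection

## 1 Introduction

Suppose that an iid sample of size $n$ is drawn from a density $f$ on $[0,1]$ and that a model has to be picked from the list $\mathcal M_0\subset\mathcal M_1\subset\cdots$, where $\mathcal M_k$ consists of the densities whose logarithm is a polynomial of degree at most $k$. These are the models of Neyman (1937). They underlie the density estimators of Barron and Sheu (1991) and the data-driven smooth tests of Ledwina (1994) and Kallenberg and Ledwina (1995). Let $\Lambda_{n,k}$ be the likelihood ratio statistic for testing $\mathcal M_0$ against $\mathcal M_k$.

The minimal $p$-value criterion of Pokarowski and Mielniczuk (2011) selects the model which rejects $\mathcal M_0$ most strongly. Mielniczuk and Wojtyś (2014) proved its consistency for exponential families generated by subsets of $m_n$ orthonormal functions. For the unscaled criterion they need $m_n\log m_n=o(\log n)$. Since the null distribution of $\Lambda_{n,k}$ is unknown, they use chi-squared $p$-values, and they attribute the need for a growth condition to this approximation. This raises two questions. How large are the true $p$-values, and does the criterion need a growth condition when they are used?

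The $p$-values being compared are exponentially small, so Wilks' theorem does not describe them. Our main result (Theorem 1) gives, uniformly for $1\le k\le cn$ and $t\ge0$,

$$\log \mathbb P_0(\Lambda_{n,k}\ge 2t)=-\frac{t}{1+k^2/(16n)}+O\Big(k\log n+\frac{kt}{n+k^2}\Big).\tag{1}$$

The correction comes from samples which lie in a subinterval except for about $k/4$ points. A polynomial that is bounded on the subinterval can be exponentially steep outside it, and can place a very high peak of the density on each exceptional point.

We draw three conclusions. If $k^2/n\to\kappa$ and $k\to\infty$, the Bahadur efficiency of the test is $16/(16+\kappa)$ (Corollary 1). The criterion with exact $p$-values is strongly consistent on the whole infinite list, without scaling (Theorem 2). Finally, its implicit penalty is quadratic in $k$, so its nonparametric rate is polynomially slower than the usual one (Theorem 3).

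For fixed $k$, large deviations and Bahadur optimality of likelihood ratio tests are classical (Bahadur 1967; Kallenberg 1978; Woodroofe 1978). For growing $k$, Portnoy (1988) treats the centre of the distribution, and Inglot and Ledwina (1996) treat moderate deviations of data-driven smooth statistics. For histograms with $k$ cells the test stays efficient as long as $k\log n=o(n)$ (Tusnády 1977; see also Harremoës and Vajda 2008). In logistic regression, Chardon et al. (2026) obtain the tail bound $(en/k)^ke^{-t}$. In all these results the dimension leaves the coefficient of $t$ unchanged. To our knowledge neither (1) nor the role of capacity has been described before. Consistency without a prior bound on the order is known for penalized likelihood in Markov chains (Csiszár and Shields 2000) and in mixtures (Gassiat and van Handel 2013).

We consider the nested list only, not the list of all subsets. Because of its error term, (1) says nothing about fixed significance levels.

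The paper is organized in the following way. Section 2 defines the criterion and states the assumptions and lemmas. Section 3 contains the main results. The lemmas are proved in the Appendix.

## 2 Exact *p*-values in polynomial exponential families and auxiliary results

### 2.1 Exact minimal *p*-value criterion

Let $I=[0,1]$, let $\lambda$ be the Lebesgue measure and let $\mu$ be a null distribution on $I$. All densities are taken with respect to $\mu$. Put

$$\mathcal M_k=\Big\{e^{g}:\ g\text{ a polynomial},\ \deg g\le k,\ \int e^g\,d\mu=1\Big\},\qquad T_{n,k}=\tfrac12\Lambda_{n,k}=\sup_{h\in\mathcal M_k}\sum_{i=1}^n\log h(X_i).$$

The Legendre system corresponds to $\mu=\lambda$. The cosine system $\sqrt2\cos(\pi jx)$ corresponds to the arcsine law $\mu$, after the substitution $x\mapsto(1+\cos\pi x)/2$.

Write $\mathbb P_0$ for sampling from $\mu$ and $G_{n,k}(t)=\mathbb P_0(T_{n,k}\ge t)$. For $k\ge1$ the exact $p$-value is $p_{n,k}=G_{n,k}(T_{n,k})$. The null model needs a conventional value. Mielniczuk and Wojtyś (2014) take $n^{-1/2}$; as our list is longer, we take $p_{n,0}=n^{-3}$. The **exact minimal $p$-value criterion** is

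$$\hat k=\arg\min_{k\ge0}p_{n,k},$$

with ties resolved in favour of the smallest $k$.

For $k<2n$ the maximum likelihood estimator $\hat f_k$ exists almost surely, since no nonzero polynomial of degree less than $2n$ which is nonnegative on $I$ vanishes at $n$ interior points. For $k\ge2n$ the densities proportional to $\exp\{-\beta\prod_i(x-X_i)^2\}$, $\beta\to\infty$, give $T_{n,k}=\infty$ and $p_{n,k}=1$. Thus $\hat k$ is well defined.

We write $D(f\|h)$ for the Kullback–Leibler distance, $D(f)=D(f\|1)$ and $D(f,\mathcal M_k)=\inf_{h\in\mathcal M_k}D(f\|h)$. Further, $d_H^2(f,h)=\int(\sqrt f-\sqrt h)^2d\mu$ and $S_n=\sum_{i=1}^n\log f(X_i)$.

### 2.2 Logarithmic capacity and basic assumptions

We always assume (A1). Conditions (A2) and (A3) concern the true density.

- (A1) $A^{-1}\le (d\mu/d\lambda)(x)\le A\{x(1-x)\}^{-1/2}$ on $(0,1)$ for some constant $A$.
- (A2) $\mu=\lambda$, $\log f$ is bounded and $D(f)>0$.
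- (A3) $\lambda(f=a)=0$ for every $a$.

Positive constants $c,C$ may change from line to line. In Lemmas 1–5 and Theorem 1 they depend on $A$ only. Elsewhere they may depend on $f$ and on other fixed parameters. By (A1),

$$c\lambda(E)\le\mu(E)\le C\lambda(E)^{1/2}.\tag{2}$$

For a measure $\omega$ on $I$ let $U^\omega(x)=\int\log|x-y|\,d\omega(y)$. The capacity of a compact set $E$ is defined by $\log\operatorname{cap}E=\max\int U^\omega d\omega$, the maximum being over probability measures on $E$. If $\lambda(E)>0$, the maximizer (the equilibrium measure) has no atoms and satisfies $U^\omega=\log\operatorname{cap}E$ almost everywhere on $E$. Moreover $\operatorname{cap}E\ge\lambda(E)/4$, with equality for intervals. For these facts see Ransford (1995, Chaps. 3 and 5). Define

$$\gamma(u)=\sup\{-\log(4\operatorname{cap}E):\ E\subset I\text{ compact},\ \mu(E)\ge e^{-u}\},\qquad u\ge0.$$

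This function is nondecreasing, and $0\le\gamma(u)\le2u+C$ by (2). For $\mu=\lambda$ we have $\gamma(u)=u$.

Let $P$ be a polynomial of degree at most $k$, and let $\|P\|_E$ be its supremum norm on $E$. For an interval $J$ and a set $E\subset I$, the inequalities of Markov and Remez (Borwein and Erdélyi 1995, Sect. 5.1) give

$$\|P'\|_J\le 2k^2\|P\|_J/\lambda(J),\qquad \|P\|_I\le(4/\lambda(E))^k\|P\|_E.\tag{3}$$

If $\lambda(E)\ge1/2$, the last factor $(4/\lambda(E))^k$ may be replaced by $\exp\{Ck\sqrt{1-\lambda(E)}\}$. If $P>0$ on $I$, the Fejér–Riesz theorem (Szegő 1975, Sect. 1.2) gives

$$P\Big(\frac{1+\cos\phi}{2}\Big)=|Q(e^{i\phi})|^2,\qquad Q(z)=a_0\prod_{j=1}^k(1-a_jz),\tag{4}$$

where $a_0>0$, $|a_j|<1$ for $j\ge1$, and the nonreal $a_j$ occur in conjugate pairs.

We also need three elementary facts. First, if $e^g$ is a density, $V\ge2$ and $|g'|\le V$ at all points of $I$ within distance $1/V$ of $x$, then integration over these points yields

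$$g(x)\le\log V+C.\tag{5}$$

Second, a density $h$ gives mass at least $1/2$ to $E=\{h\ge1/2\}$. The data processing inequality gives $D(h)\ge-\frac12\log\mu(E)-\log2$, that is,

$$\mu(h\ge1/2)\ge e^{-2D(h)}/4.\tag{6}$$

Third, for a sample from a continuous law $\nu$ and $k<n$,

$$\mathbb P\big(\text{the sample lies in a union of at most }k\text{ intervals of total }\nu\text{-measure}\le x\big)\le\binom nk^2x^{n-k}.\tag{7}$$

Indeed, on this event some $n-k$ of the $n-1$ inner spacings have total measure at most $x$. The total measure of any given $n-k$ spacings is distributed as the $(n-k)$th uniform order statistic.

### 2.3 Auxiliary lemmas

In Lemmas 1–5 we let $n\ge3$, $1\le k\le2n$, $u\ge0$ and $L=u+\log n$. The first lemma limits how close the zeros of a positive polynomial can be to $I$. It is the source of the constant in (1).

**Lemma 1** *Let $\deg P\le k$, $P\ge1$ on $I$, and $P\le M$ on a compact set $E\subset I$ with $\mu(E)\ge(1+1/n)e^{-u}$. Then in (4)*

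$$\sum_{j=1}^k\log\frac1{1-|a_j|}\le\frac{k^2}{8}\gamma(u)+Ck(L+\log M).$$

Let $\Omega_{k,u}$ be the event that every union of at most $k$ closed intervals containing the sample has $\mu$-measure at least $(1+1/n)e^{-u}$.

**Lemma 2** *There is a nonrandom set $\mathcal N$ of densities with $|\mathcal N|\le\exp\{k^2\gamma(u)/16+CkL\}$ and the following property. On $\Omega_{k,u}$, every $h\in\mathcal M_k$ with $\prod_ih(X_i)\ge1$ satisfies $h\le e^{1/n}\tilde h$ for some $\tilde h\in\mathcal N$.*

The next three lemmas provide lower bounds.

**Lemma 3** *Let $q$ be a real polynomial of degree at most $k/2$ and $H=-\log\int e^{-q^2}d\mu$. Suppose that $r\ge1$ distinct sample points $z_1,\dots,z_r$ are simple zeros of $q$, each at distance at least $\delta>0$ from $0$, $1$ and all other zeros. Then*

$$T_{n,k}\ge\sum_{i=1}^n\{H-q^2(X_i)\}+\Big(1-\frac1n\Big)\sum_{j=1}^r\log|q'(z_j)|-Cr\Big(H+\log\frac n\delta\Big).$$

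**Lemma 4** *Let $P$ be a nonconstant polynomial of degree at most $k$ which vanishes at each of its local minima on $I$, and let $\int e^{-P}d\mu\ge e^{-u}$. Then there is $\beta\ge1$ such that $H=-\log\int e^{-\beta P}d\mu\le CL$ and, for $1\le m\le n$,*

$$\mathbb P_0\Big(\sum_{i=1}^m\{H-\beta P(X_i)\}\ge mu-CL\Big)\ge e^{-mu-CL}.$$

**Lemma 5** *Let $1\le N\le n$. There are $\delta\ge n^{-C}$ and sets $Z_1,\dots,Z_N\subset I$ with $\mu(Z_j)\ge\delta$ such that for any $z_j\in Z_j$ one can find a real polynomial $q$ of degree $2N$ with the following properties. All its zeros lie in $I$. The $z_j$ are distinct simple zeros, at distance at least $\delta$ from $0$, $1$ and all other zeros. Moreover,*

$$\int e^{-q^2}d\mu\ge e^{-u-3/n},\qquad\sum_{j=1}^N\log|q'(z_j)|\ge N^2\gamma(u)-CNL.$$

The remaining lemmas serve the applications. Lemma 7 is a classical type of result (cf. Woodroofe 1978), and we indicate its proof for completeness.

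**Lemma 6** *Assume (A2).*

*(i) For each $\varepsilon>0$ there are $\delta,C>0$ such that almost surely, for all large $n$ and all $1\le k\le\delta n$,*

$$T_{n,k}+\tfrac n2d_H^2(f,\hat f_k)\le S_n+\varepsilon k^2+Ck\log n.$$

*(ii) Let $f\in\mathcal M_{k_0}$. For fixed $k\ge k_0$, $T_{n,k}=S_n+O(\log\log n)$ almost surely. For each $C_1$ there is $C_2$ such that almost surely $T_{n,k}\le S_n+C_2\log n$ for all large $n$ and all $k\le C_1\log n$.*

**Lemma 7** *Let $\mu=\lambda$ and fix $k\ge1$ and $0<a<a'$. Then $G_{n,k}(t)\asymp n^{k/2-1}e^{-t}$ as $n\to\infty$, uniformly for $an\le t\le a'n$.*

The last lemma covers large degrees, including those for which the error term in (1) dominates.

**Lemma 8** *Under (A2) and (A3), almost surely*

$$\limsup_{n\to\infty}\ \max_{k\ge n^{3/4}}\Big(-\frac1n\log p_{n,k}\Big)<D(f).$$

## 3 Main results

Section 3.1 describes the null tail. Sections 3.2 and 3.3 treat the selection rule for a correctly specified and a misspecified list, respectively.

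### 3.1 Null tail of the likelihood ratio statistic

**Theorem 1** (null tail) *Assume (A1). There are $c,C>0$ such that for all $n\ge3$, $1\le k\le cn$ and $u\ge0$,*

$$\Big|\log\mathbb P_0\Big(T_{n,k}\ge nu+\frac{k^2}{16}\gamma(u)\Big)+nu\Big|\le Ck(u+\log n).$$

*In particular, (1) holds for $\mu=\lambda$.*

*Proof* Put $t(u)=nu+k^2\gamma(u)/16$. On $\Omega_{k,u}$, Lemma 2 gives $T_{n,k}\le1+\max_{h\in\mathcal N}\sum_i\log h(X_i)$. Each product $\prod_ih(X_i)$ has mean one under $\mathbb P_0$. Hence, by (7),

$$G_{n,k}(t(u))\le\mathbb P_0(\Omega_{k,u}^c)+|\mathcal N|e^{1-t(u)}\le en^{2k}e^{-(n-k)u}+e^{-nu+CkL}.$$

This proves the upper bound.

For the lower bound we first show that, for some constant $C_0$,

$$G_{n,k}\big(t(u)-C_0kL\big)\ge e^{-nu-C_0kL}.\tag{8}$$

If $k\le3$, this follows from $\gamma(u)\le CL$ and Lemma 4, applied with $P(x)=x/n$ and with $u+3/n$ in place of $u$.

Let $k\ge4$ and $N=\lfloor k/4\rfloor$. With probability at least $n^{-CN}$ we have $X_j\in Z_j$ for all $j\le N$. Condition on these observations and take $q$ from Lemma 5. All zeros of $q$ lie in $I$, so $q^2$ vanishes at each of its local minima on $I$. Apply Lemma 4 to $P=q^2$, to $u+3/n$ and to the other $n-N$ observations. Then apply Lemma 3 to $\sqrt\beta\,q$. With conditional probability at least $e^{-nu-CL}$ we obtain

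$$T_{n,k}\ge(n-N)u+(1-1/n)N^2\gamma(u)-CNL\ge t(u)-CkL.$$

The last step uses $(1-1/n)N^2\ge k^2/16-Ck$ and $\gamma(u)\le CL$. This proves (8).

Now let $k\le n/(2C_0)$ and apply (8) at $\tilde u=u+2C_0kL/n$. We have $\tilde u+\log n\le2L$ and $t(\tilde u)\ge t(u)+2C_0kL$. Therefore $G_{n,k}(t(u))\ge e^{-nu-4C_0kL}$.

For $\mu=\lambda$ we have $t(u)=(n+k^2/16)u$, which gives (1). □

*Remark 1* The tail depends on the null distribution through $\gamma$. For the cosine system,

$$\gamma(u)=-2\log\sin(\pi e^{-u}/2).$$

Indeed, by (11) below the set $\tilde E=\{e^{i\phi}:(1+\cos\phi)/2\in E\}$ satisfies $(\operatorname{cap}\tilde E)^2=4\operatorname{cap}E$. It has length $l=2\pi\mu(E)$. A subset of the circle of length $l$ has capacity at least $\sin(l/4)$, with equality for arcs (Ransford 1995, Sect. 5.3).

No sequence of exact $p$-values decays under $f$ at an exponential rate larger than $D(f)$ (Bahadur 1967). The next result gives the fraction of this rate which is attained.

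**Corollary 1** (Bahadur efficiency) *Assume (A2), $k=k_n\to\infty$ and $k=o(n/\log n)$. Then almost surely*

$$-\frac1n\log p_{n,k}=\frac{D(f)}{1+k^2/(16n)}+o(1).$$

*Thus in this range the test is fully efficient if and only if $k=o(\sqrt n)$. If $\log n\ll k\ll\sqrt n$, the chi-squared $p$-value $p^\chi_{n,k}$ satisfies $\log(p_{n,k}/p^\chi_{n,k})\sim D(f)k^2/16$ almost surely.*

*Proof* For fixed $K$, $T_{n,K}/n\to D(f)-D(f,\mathcal M_K)$ almost surely. Also $D(f,\mathcal M_K)\to0$ as $K\to\infty$, because $\log f$ is an almost everywhere limit of uniformly bounded polynomials. Monotonicity in $k$ and Lemma 6(i) now give $T_{n,k}=nD(f)+o(n+k^2)$. Substitution in (1) proves the first claim. The second follows in the same way, since in its range the chi-squared tail satisfies $\log p^\chi_{n,k}=-T_{n,k}+O(k\log n)$ (Mielniczuk and Wojtyś 2014, Lemma 6). □

### 3.2 Consistency without a bound on the dimension

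We first record a consequence of Theorem 1. Under (A2) there are $c_1,C_1>0$ such that almost surely, for all large $n$,

$$-\log p_{n,k}\le S_n-c_1\min(k^2,n)\qquad\text{for }C_1\log n\le k\le n^{3/4}.\tag{9}$$

To see this, use Lemma 6(i) with $\varepsilon=D(f)/64$. Then (1) gives

$$-\log p_{n,k}\le\frac{S_n+\varepsilon k^2}{1+k^2/(16n)}+Ck\log n=S_n-\frac{k^2(S_n-16\varepsilon n)}{16n+k^2}+Ck\log n.$$

Eventually $S_n-16\varepsilon n\ge nD(f)/2$, so the subtracted term is at least $c\min(k^2,n)$. For large $C_1$ it exceeds $2Ck\log n$ in the stated range, and (9) follows.

**Theorem 2** (strong consistency) *Let $\mu=\lambda$ and let $\log f$ be a polynomial of degree $k_0\ge0$, where $k_0=0$ means $f\equiv1$. Then almost surely $\hat k=k_0$ for all large $n$.*

*Proof* If $k_0=0$, the $p$-values are valid, so $\mathbb P_0(\min_{k\ge1}p_{n,k}\le n^{-3})\le2n^{-2}$. The Borel–Cantelli lemma gives the claim.

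Let $k_0\ge1$. Then (A2) and (A3) hold. All statements below hold almost surely for large $n$. For each fixed $k\ge k_0$, Lemmas 6(ii) and 7 give

$$-\log p_{n,k}=S_n-(k/2-1)\log n+O(\log\log n).\tag{10}$$

Hence $k_0$ is preferred to any fixed larger degree, and $-n^{-1}\log p_{n,k_0}\to D(f)$.

For $1\le k<k_0$, (1) gives $-n^{-1}\log p_{n,k}\to D(f)-D(f,\mathcal M_k)<D(f)$. Also $-n^{-1}\log p_{n,0}\to0$. So smaller degrees are not selected. Degrees $C_1\log n\le k\le n^{3/4}$ are excluded by (9), and degrees $k\ge n^{3/4}$ by Lemma 8.

It remains to exclude $K\le k\le C_1\log n$ for some fixed $K$. Take $C_2$ from Lemma 6(ii) and $K>k_0+2C_2$. As $G_{n,k}\ge G_{n,K}$, Lemma 7 yields, uniformly in these $k$,

$$-\log p_{n,k}\le-\log G_{n,K}(S_n+C_2\log n)=S_n-(K/2-1-C_2)\log n+O(1).$$

By (10) this is smaller than $-\log p_{n,k_0}$. □

### 3.3 Convergence rate of the post-model-selection estimator

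We write $Y_n\asymp_Py_n$ if both $Y_n/y_n$ and $y_n/Y_n$ are bounded in probability.

**Theorem 3** *Assume (A2), (A3) and $D(f,\mathcal M_k)\asymp k^{-2s}$ for some $s\ge1$. Then*

$$\hat k\asymp_Pn^{1/(2s+2)},\qquad D(f\|\hat f_{\hat k})\asymp_Pn^{-s/(s+1)}.$$

*Proof* Let $m=\lceil n^{1/(2s+2)}\rceil$ and choose $h\in\mathcal M_m$ with $nD(f\|h)\le Cm^2$. The variable $Y=S_n-\sum_i\log h(X_i)$ has mean at most $Cm^2$, and $\mathbb P(Y<-v)\le e^{-v}$ for $v>0$. Hence $Y=O_P(m^2)$ and $T_{n,m}\ge S_n-O_P(m^2)$. Since $T_{n,m}=O_P(n)$ by Lemma 6(i), (1) gives

$$-\log p_{n,\hat k}\ge-\log p_{n,m}\ge S_n-O_P(m^2).$$

By Lemma 8, $1\le\hat k\le n^{3/4}$ with probability tending to one. Then (9) shows that $\hat k=O_P(m)$. Using (1) again we get $T_{n,\hat k}\ge S_n-O_P(m^2)$, so Lemma 6(i) yields

$$d_H^2(f,\hat f_{\hat k})=O_P(m^2/n).$$

Consequently $|\log(\hat f_{\hat k}/f)|\le1$ outside a set of length $O_P(m^2/n)$. The second form of the Remez inequality gives

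$$\|\log\hat f_{\hat k}\|_I\le C\exp\{O_P(m^2/\sqrt n)\}=O_P(1),$$

as $s\ge1$. For bounded density ratios, $D$ and $d_H^2$ are comparable. Therefore

$$c\hat k^{-2s}\le D(f,\mathcal M_{\hat k})\le D(f\|\hat f_{\hat k})=O_P(m^2/n)=O_P(m^{-2s}).$$

Together with $\hat k=O_P(m)$ this proves both assertions. □

*Remark 2* Under the conditions of Barron and Sheu (1991), a deterministic degree gives the loss $O_P(k^{-2s}+k/n)$, which is of order $n^{-2s/(2s+1)}$ at the best $k$. The rate in Theorem 3 is slower. The reason is visible in Corollary 1: once $k\gg\log n$, an exact $p$-value charges about $D(f)k^2/16$ for $k$ parameters, whereas Schwarz's rule charges $(k/2)\log n$.

## Appendix

*Proof of Lemma 1* We use $x=(1+\cos\phi)/2$, $\phi\in[0,\pi]$, and the relations

$$4|x-x'|=|1-e^{i(\phi+\phi')}|\,|1-e^{i(\phi-\phi')}|,\qquad|1-tz|^2\ge t|1-z|^2\quad(|z|\le1,\ 0\le t\le1).\tag{11}$$

Remove from $E$ the points at which $|1-a_je^{i\phi}|<\eta$ for some $j$. They have length at most $Ck\eta$. By (2) we can take $\eta=e^{-CL}\le1/2$ such that the remaining compact set $E'$ has $\mu(E')\ge e^{-u}$.

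Let $\omega$ be the equilibrium measure of $E'$ and $m_r=\int\cos(r\phi)\,d\omega$. For $0<t<1$, (11) and the series of $\log(1-z)$ give

$$2\sum_{r\ge1}\frac{t^r}{r}\cos(r\phi)\cos(r\phi')\le-\log(4t|x-x'|).$$

Integrating against $\omega\otimes\omega$ and letting $t\uparrow1$, we get $\sum_rm_r^2/r\le\gamma(u)/2$.

Put $\rho=1-\eta/k$ and $s_r=\rho^r\sum_{j=1}^ka_j^r$. These numbers are real. On $E'$ we have $|1-\rho a_je^{i\phi}|\le(1+1/k)|1-a_je^{i\phi}|$, whence

$$\log a_0-\sum_r\frac{s_r\cos r\phi}{r}=\log|Q(\rho e^{i\phi})|\le1+\tfrac12\log M.$$

Integration against $\omega$ gives $\log a_0\le1+\frac12\log M+\sum_rs_rm_r/r$.

By the minimum modulus principle, $|Q|\ge1$ on the closed unit disc. Compare $Q(\rho^2\bar a_j)$ with $Q(\bar a_j)$, using the inequality in (11) for all factors but the $j$th. This gives

$$|Q(\rho^2\bar a_j)|\ge\rho^{k-1}\frac{1-\rho^2|a_j|^2}{1-|a_j|^2}\ge\frac{\eta}{4k(1-|a_j|)}.$$

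On the other hand, $\sum_j\log|Q(\rho^2\bar a_j)|=k\log a_0-\sum_rs_r^2/r$. Hence

$$\sum_j\log\frac1{1-|a_j|}\le Ck(L+\log M)+\sum_r\frac{ks_rm_r-s_r^2}{r}\le Ck(L+\log M)+\frac{k^2}4\sum_r\frac{m_r^2}r,$$

and the lemma follows. □

*Proof of Lemma 2* For $e^g\in\mathcal M_k$ put $H=\max_Ig\ge0$, $P=H+1-g$, $M=n(H+1)$ and $E=\{x\in I:P(x)\le M\}$. Let $\mathcal G$ be the set of those $g$ for which $\mu(E)\ge(1+1/n)e^{-u}$. If $\sum_ig(X_i)\ge0$, then $\sum_iP(X_i)\le M$, so $E$ contains the sample. As $E$ is a union of at most $k$ intervals, $g\in\mathcal G$ on $\Omega_{k,u}$. It thus suffices to cover $\mathcal G$.

For $g\in\mathcal G$, (2), (3) and (5) give

$$\log\|P\|_I\le\log M+CkL,\qquad H\le\log(2k^2\|P\|_I)+C.$$

It follows that $H\le CkL$, $\log\|P\|_I\le CkL$ and $\log M\le CL$. In (4) we then have $0\le\log a_0\le CkL$. By Lemma 1,

$$\sum_j\log\frac1{1-|a_j|}\le R:=\frac{k^2}8\gamma(u)+CkL.$$

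Let $\varepsilon=e^{-C'L}$ with $C'$ large. Divide the ranges of $H$ and $\log a_0$ into cells of length $\varepsilon$. For each level $r=0,1,\dots$, divide the set $\{a:2^{-r-1}<1-|a|\le2^{-r}\}$ into at most $C2^r\varepsilon^{-2}$ cells of diameter at most $\varepsilon2^{-r}$. Divide its intersection with the real line into at most $C/\varepsilon$ such cells.

The code of $g$ lists the number of real $a_j$ and the cells containing $H$, $\log a_0$, the real $a_j$, and the $a_j$ in the upper half-plane. There are at most $(2R+1)^k\le e^{CkL}$ possible sequences of levels $r_j$. Since nonreal $a_j$ come in pairs, $\prod_{\operatorname{Im}a_j>0}2^{r_j}\le e^{R/2}$. So there are at most $e^{R/2+CkL}$ codes.

Choose one representative $\tilde g\in\mathcal G$ of each code that occurs. If $g$ has the same code, then $|1-a_jz|\ge(1-2\varepsilon)|1-\tilde a_jz|$ for $|z|=1$. Thus $P\ge(1-\theta)\tilde P$ with $\theta=6k\varepsilon$, and

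$$g\le(1-\theta)\tilde g+\theta(\tilde H+1)+\varepsilon\le(1-\theta)\tilde g+1/n.$$

By Jensen's inequality $\int e^{(1-\theta)\tilde g}d\mu\le1$. We take for $\mathcal N$ the functions $e^{(1-\theta)\tilde g}$, normalized to be densities. □

*Proof of Lemma 3* Put $d_j=|q'(z_j)|$ and $h_j=(1-1/n)\log d_j-H-C'\log(n/\delta)$, with $C'$ large. Discard the indices with $h_j\le0$ and define

$$g=-q^2+\sum_jh_j\varphi_j,\qquad\varphi_j(x)=\frac{q^2(x)}{d_j^2(x-z_j)^2},\qquad\rho_j=\frac{n(1+h_j)}{d_j}.$$

Then $\deg g\le k$, $g\ge-q^2$ and $g(z_j)=h_j$. Since $1+h_j\le1+\log d_j\le2nd_j^{1/(2n)}$,

$$(1+h_j)\rho_j\le4n^3(\delta/n)^{C'}e^{-h_j-H}.\tag{12}$$

In particular the windows $|x-z_j|<\rho_j$ are disjoint. Outside the $j$th window $h_j\varphi_j\le q^2/n^2$. So outside all windows $g\le-(1-1/n)q^2$, and by Jensen's inequality this part contributes at most $e^{-(1-1/n)H}$ to $\int e^gd\mu$.

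Inside the $j$th window, (12) gives $g\le h_j\varphi_j\le h_j(1+\rho_j/\delta)^k\le h_j+1$. By (A1) and (12), this window contributes at most $C\rho_je^{h_j}/\delta\le e^{-H}/n^2$.

Altogether $n\log\int e^gd\mu\le1-(n-1)H$. The claim now follows from $T_{n,k}\ge\sum_ig(X_i)-n\log\int e^gd\mu$. □

*Proof of Lemma 4* Let $h_\beta$ be the density proportional to $e^{-\beta P}$. Then $D(h_1)\le\log\|h_1\|_I\le u$. As $\beta\to\infty$, $h_\beta\to0$ off the zeros of $P$, so $D(h_\beta)\to\infty$ by (6). Choose $\beta\ge1$ with $D(h_\beta)=u$.

By (6) and (2), the set $\{\beta P\le H+1\}$ has a component $J$ of length at least $ce^{-4u}/k$. This component contains a zero of $P$. By (3), $\beta P\le1$ on an interval of length $\lambda(J)/\{2k^2(H+1)\}$. Hence $e^{-H}\ge ce^{-4u}k^{-3}/(H+1)$, and so $H\le CL$.

Now sample from $h_\beta$. The variables $Y_i=H-\beta P(X_i)$ have mean $u$, are at most $H$, and satisfy $\mathbb P(Y_i<-v)\le e^{-v}$. Put $W=\sum_{i\le m}(Y_i-u)$ and $V=1+n(H^2+2)$. By Cantelli's inequality, each of the events $W\le1$ and $W\ge-1$ has probability at least $1/V$.

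Let $W'$ be an independent copy of $W$ and $v=\log(4nV^2)$. With probability at least $1/(2V^2)$ we have $W\le1$ and $W'\ge-1$, and all $2m$ variables $Y_i,Y_i'$ lie in $[-v,H]$. Pass from $W$ to $W'$ by replacing one term at a time. On this event one of the resulting $m+1$ sums has absolute value at most $H+v$. Each of these sums is distributed as $W$, so

$$\mathbb P(|W|\le H+v)\ge\frac1{2V^2(n+1)}.$$

The probability of the same event under $\mathbb P_0$ is at least $e^{-mu-H-v}$ times this number. □

*Proof of Lemma 5* Choose a compact $E$ with $\mu(E)\ge e^{-u}$ and $-\log(4\operatorname{cap}E)\ge\gamma(u)-1/N$, and let $\omega$ be its equilibrium measure. Take $0=t_0<\dots<t_N=1$ with $\omega[t_{i-1},t_i]=1/N$, and put $B(x)=\prod_{i=1}^N(x-t_i)$.

Let $x\in[t_{j-1},t_j]$. For $1\le i<N$, compare $t_i$ with the adjacent interval of the partition on the side away from $[t_{j-1},t_j]$. Since also $|x-t_N|\le1$, we get

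$$\log|B(x)|\le NU^\omega(x)+e_j(x),\qquad e_j(x)=-N\int_{t_{j-1}}^{t_j}\log|x-t|\,d\omega(t).$$

Jensen's inequality and Fubini's theorem give $\int_Ie^{e_j/2}d\lambda\le4$. So, by (2), for large $C'$ we have $|B|\le e^{C'L}(\operatorname{cap}E)^N$ on a set $E'$ with $\mu(E')\ge(1-1/n)e^{-u}$.

The Chebyshev polynomial of $I$ is $\cos N\phi=2^{2N-1}\prod_j(x-y_j)$. Its zeros are at distance at least $cN^{-2}$ from each other and from $0$ and $1$. If $y_j$ is the zero nearest to $x\in I$, then $|x-y_j|\le|\cos N\phi|\le2N^2|x-y_j|$. Let $\eta=c'N^{-3}$ with $c'$ small, and put

$$Z_j=\{z:|z-y_j|\le\eta,\ \min_{1\le i\le N}|z-t_i|\ge\eta/(2N)\}.$$

Then $\lambda(Z_j)\ge\eta$. For $z_j\in Z_j$ let $\Pi(x)=2^{2N-1}\prod_j(x-z_j)$. If $y_j$ is nearest to $x$, then $\prod_{i\ne j}|x-z_i|/|x-y_i|\in[1/2,2]$, and hence $|x-z_j|/2\le|\Pi(x)|\le4N^2$. In particular $|\Pi'(z_j)|\ge1/2$ and

$$\prod_j|B(z_j)|=\prod_i2^{1-2N}|\Pi(t_i)|\ge4^{-N^2}\Big(\frac\eta{2N}\Big)^N.$$

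Take $q=\Pi B/\{4N^2\sqrt n\,e^{C'L}(\operatorname{cap}E)^N\}$. Then $q^2\le1/n$ on $E'$, which gives the bound for the integral. Finally,

$$\sum_j\log|q'(z_j)|\ge-N^2\log(4\operatorname{cap}E)-CNL.\qquad\square$$

*Proof of Lemma 6* (i) We combine Lemma 2, for $u=8\varepsilon$, with a standard Hellinger argument (cf. Wong and Shen 1995). For large $n$, sets of length less than $(1+1/n)e^{-u}$ have probability under $f$ at most some fixed $x<1$. So by (7), for small $\delta$ the event $\Omega_{\lfloor\delta n\rfloor,u}$ fails with exponentially small probability. It implies $\Omega_{k,u}$ for all $k\le\delta n$.

For any density $h$ we have $\mathbb E\prod_i\sqrt{h(X_i)/f(X_i)}\le e^{-nd_H^2(f,h)/2}$. Hence with probability at least $1-n^{-2}$, for all $k\le\delta n$ and all $h$ in the corresponding set $\mathcal N$,

$$\sum_i\log h(X_i)+nd_H^2(f,h)\le S_n+2\log(n^3|\mathcal N|)\le S_n+\varepsilon k^2+Ck\log n.$$

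If $\hat f_k\le e^{1/n}h$, then $T_{n,k}\le1+\sum_i\log h(X_i)$ and $d_H^2(\hat f_k,h)\le\int|\hat f_k-h|\le2/n$. The triangle inequality and the Borel–Cantelli lemma complete the proof.

(ii) Let $k\ge k_0$, let $b=(b_1,\dots,b_k)$ be the orthonormal Legendre polynomials, and put $\Delta=n^{-1}\sum_ib(X_i)-\mathbb Eb(X_1)$. Then

$$T_{n,k}-S_n=n\sup_{v\in\mathbb R^k}\big\{v\cdot\Delta-\log\mathbb Ee^{v\cdot(b(X_1)-\mathbb Eb(X_1))}\big\}.$$

Since $\|b(x)\|\le k+1$ and $\log f$ is bounded, the subtracted term is at least $c\|v\|^2$ for $\|v\|\le1/k$. By concavity, $\|\Delta\|<c/k$ implies $0\le T_{n,k}-S_n\le Cn\|\Delta\|^2$.

For fixed $k$, apply the law of the iterated logarithm. For $k=\lfloor C_1\log n\rfloor$, apply Bernstein's inequality on a $1/2$-net of the unit sphere with at most $5^k$ points. It gives $n\|\Delta\|^2\le C\log n$ with probability at least $1-n^{-2}$ for large $n$. Smaller $k$ follow by monotonicity. □

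*Proof of Lemma 7* Let $e^g\in\mathcal M_k$ satisfy $D(e^g)\le a'+1$, and put $H=\max_Ig$. By (6), (3) and (5), $\|g\|_I\le C(H+1)$ and $H\le\log(H+1)+C$. So such densities form a compact parameter set. On this set, van der Corput's lemma bounds the characteristic function of $b(X_1)$ at $v$ by $C\|v\|^{-1/k}$. The local central limit theorem for densities therefore holds uniformly on it.

Let $\psi^*$ be the Cramér transform of $b(X_1)$ under $\mathbb P_0$ and $\bar b$ the sample mean of $b$, so that $T_{n,k}=n\psi^*(\bar b)$. Exponential tilting shows that the null density of $\bar b$ is of exact order $n^{k/2}e^{-n\psi^*}$ on $\{\psi^*\le a'+1\}$. The function $\psi^*$ is smooth and has no critical point in the compact set $\{a\le\psi^*\le a'+1\}$. Hence the shells $\{t+j\le n\psi^*<t+j+1\}$ in this set have volume of exact order $1/n$. Sum over $j\ge0$. The remainder $G_{n,k}((a'+1)n)$ is negligible by Theorem 1. □

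*Proof of Lemma 8* The use of discrete extremal points below is in the spirit of Rakhmanov (1996). We identify an absolutely continuous measure with its density.

A sample from a bounded density has the following properties almost surely. Its empirical measure converges weakly. For large $n$, its points are at distance at least $n^{-4}$ from each other and from $0$ and $1$, and each interval of length $n^{-1/2}$ contains at most $C\sqrt n$ of them.

For a subset $F=F_n$ of such a sample, let $W(x)$ be the product of the distances from $x$ to all points of $F$ except a nearest one. If $n^{-1}\sum_{z\in F}\delta_z\to\sigma$ weakly, then $\sigma$ is bounded, $U^\sigma$ is continuous, and

$$n^{-1}\log W\to U^\sigma\quad\text{uniformly on }I.\tag{13}$$

Indeed, replacing $\log|x-z|$ by the continuous kernel $\log\max(|x-z|,\eta)$ changes each side by $O(\eta\log(1/\eta)+n^{-1/2}\log n)$.

Fix a realization with these properties, for which $S_n=O(n)$ and Lemma 6(i) holds for all rational $\varepsilon>0$. Suppose the assertion fails. Then along a subsequence there are degrees $n^{3/4}\le k<2n$ with

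$$\liminf(-n^{-1}\log p_{n,k})\ge D(f).\tag{14}$$

Put $N=\lfloor k/2\rfloor$. We may assume that $N/n\to\alpha\in[0,1]$.

*Step 1: the case $\alpha=0$.* By Lemma 6(i), the observed statistic is $o(k^2)$. Fix $a\in(e^{-D(f)},1)$ and put $a'=(1+a)/2$ and $r=\lfloor\theta N\rfloor$, with $\theta>0$ small. Divide $[a',1]$ into $2r+1$ equal intervals. Consider samples which have one point $z_j$ in each even-numbered interval and all other points in $[0,a]$. Their null probability is at least $r!(c/r)^ra^n=a^ne^{o(n)}$.

The polynomial $q(x)=(x/a)^{N-r}\prod_j(x-z_j)$ satisfies $|q|\le1$ on $[0,a]$. As $|z_i-z_j|\ge c|i-j|/r$, for small $\theta$ we have

$$\log|q'(z_j)|\ge(N-r)\log(a'/a)-Cr\ge ck.$$

By Lemma 3 these samples have $T_{n,k}\ge ck^2$. Hence $p_{n,k}\ge a^ne^{o(n)}$, which contradicts (14).

*Step 2: the observed statistic for $\alpha>0$.* Let $F$ be a set of $N+1$ sample points maximizing the product of their mutual distances, and let $z_*$ minimize $W$ on $F$. Along a further subsequence, $z_*\to x_0$ and (13) holds with $0\le\sigma\le f$ and $\int\sigma=\alpha$. Put $\ell=U^\sigma(x_0)$.

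By the choice of $z_*$, $U^\sigma\ge\ell$ on $\operatorname{supp}\sigma$. The potential is strictly concave in the gaps of the support and strictly increases away from its convex hull. Thus $U^\sigma\ge\ell$ on $I$, and $x_0\in\operatorname{supp}\sigma$.

For a sample point $x\notin F$, exchanging $z_*$ for $x$ cannot increase the product of distances. So $n^{-4}W(x)\le W(z_*)$, and therefore $U^\sigma=\ell$ on $\operatorname{supp}(f-\sigma)$.

Let $g=\log\hat f_k$ and $H=\max_Ig$. By the theorem of Lukács (Szegő 1975, Theorem 1.21.1), $H-g=xq_1^2+(1-x)q_2^2$ with real polynomials of degree at most $N$. At the sample points $H-g\le nH$, so there $|q_l|\le K:=n^3\sqrt{H+1}$ for $l=1,2$. Lagrange interpolation on $F$ gives $|q_l|\le nKW/W(z_*)$ on $I$.

By (13) and (3), there are $\varepsilon_n\to0$ for which the function $v=n(U^\sigma-\ell+\varepsilon_n)$ is at least $\log n$ and has the following property. For every $x\in I$, both $|q_l|$ and $|q_l'|$ are at most $Ke^{v(x)}$ at the points of $I$ within distance $1/n$ of $x$.

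Now (5) first gives $H\le\log(H+1)+Cn$, so that $K\le n^C$. Next, within distance $e^{-v(X_i)}$ of $X_i$ we have $|q_l|\le2K$, and thus $|g'|\le CK^2e^{v(X_i)}$. A second use of (5) gives $g(X_i)\le v(X_i)+C\log n$. Summing over $i$ and recalling that $U^\sigma=\ell$ on $\operatorname{supp}(f-\sigma)$, we obtain

$$T_{n,k}\le n^2\{\tau+o(1)\},\qquad\tau=\int(U^\sigma-\ell)\sigma\,d\lambda.\tag{15}$$

*Step 3: a more probable configuration.* We construct bounded functions $\sigma',\xi'\ge0$ with integrals $\alpha$ and $1-\alpha$, and a number $\ell'$, such that the set $\{x\in I:U^{\sigma'}(x)\le\ell'\}$ is nonempty and contains $\operatorname{supp}\xi'$, and

$$\tau':=\int(U^{\sigma'}-\ell')\sigma'\,d\lambda>\tau,\qquad D(\sigma'+\xi')<D(f).\tag{16}$$

Suppose $\alpha=1$, so that $\sigma=f$. Take $\xi'=0$, $\sigma'=f+\theta h$ and $\ell'=U^{\sigma'}(x_0)$, where $h$ is bounded and $\int h=0$. The derivatives of $\tau'$ and $D(\sigma')$ at $\theta=0$ are

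$$\int(2U^f-\log|x-x_0|)h\,d\lambda\qquad\text{and}\qquad\int h\log f\,d\lambda.$$

The functions $1$, $\log f$ and $2U^f-\log|x-x_0|$ are linearly independent, because $f$ is not constant and only the last is unbounded. So $h$ can be chosen to make the first derivative positive and the second negative. Then (16) holds for small $\theta>0$.

Suppose $\alpha<1$. Let $\xi=f-\sigma$, $a=\int\xi\log f/\int\xi$ and $\xi_\varepsilon=\xi\{1-\varepsilon(\log f-a)\}$. The derivative of $D(\sigma+\xi_\varepsilon)$ at $0$ is $-\int\xi(\log f-a)^2$, which is negative by (A3). Fix a small $\varepsilon>0$. Delete the part of $\xi_\varepsilon$ in a small open neighbourhood $J$ of $x_0$ and rescale to mass $1-\alpha$. This gives $\xi'$ with $D(\sigma+\xi')<D(f)$.

Let $\nu_1$ be the uniform density on a short subinterval of $J\cap I$. The subinterval is centred at $x_0$ if $0<x_0<1$, and has endpoint $x_0$ otherwise. By strict concavity or monotonicity of the logarithm, there is $\zeta>0$ such that $U^{\nu_1}(x)\le\log|x-x_0|-2\zeta$ on $I\setminus J$. Let $\nu_2$ be the normalized restriction of $\sigma$ to a neighbourhood of $x_0$ so small that

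$$U^{\nu_1}-U^{\nu_2}\le-\zeta\ \text{ on }I\setminus J,\qquad\int(U^\sigma-\ell)\nu_2\,d\lambda\le\zeta\alpha/4.$$

For small $\theta>0$ put $\sigma'=\sigma+\theta(\nu_1-\nu_2)\ge0$ and $\ell'=\ell-\theta\zeta$. Then $U^{\sigma'}\le\ell'$ on $\operatorname{supp}\xi'$. Moreover,

$$\tau'-\tau=\theta\Big\{\zeta\alpha+2\int(U^\sigma-\ell)(\nu_1-\nu_2)\,d\lambda\Big\}+O(\theta^2)\ge\frac{\theta\zeta\alpha}2+O(\theta^2).$$

So (16) holds for small $\theta$.

*Step 4: conclusion.* Increase $\ell'$ slightly. Then multiply $\sigma'$ by a factor slightly less than one, and add the removed mass to $\xi'$, uniformly on a fixed closed interval on which $U^{\sigma'}<\ell'$. If these changes are small enough, (16) persists, $\int\sigma'<\alpha$, and $U^{\sigma'}<\ell'$ on $\operatorname{supp}\xi'$, which now has positive length.

Draw a new sample of size $n$ from the mixture $\sigma'+\xi'$. Let $F'$ be the set of its points which come from the component $\sigma'$, and put $q(x)=e^{-n\ell'}\prod_{z\in F'}(x-z)$. By (13), with probability tending to one we have $\deg q\le N$, $|q|\le1$ on $\operatorname{supp}\xi'$, and

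$$\sum_{z\in F'}\log|q'(z)|=n^2\{\tau'+o(1)\}.$$

Lemma 3 applies with $H=O(1)$ and $\delta=n^{-4}$. It shows that the statistic of the new sample is at least $n^2\{\tau'-o(1)\}$, which by (15) and (16) exceeds the observed value.

By the law of large numbers, the likelihood ratio of the new sample with respect to $\mathbb P_0$ is $\exp\{nD(\sigma'+\xi')+o_P(n)\}$. Changing the measure gives

$$p_{n,k}\ge\exp\{-nD(\sigma'+\xi')-o(n)\}.$$

In view of (16), this contradicts (14). □

## References

- Bahadur RR (1967) An optimal property of the likelihood ratio statistic. In: Proc Fifth Berkeley Symp Math Stat Probab, vol 1, pp 13–26
- Barron AR, Sheu CH (1991) Approximation of density functions by sequences of exponential families. Ann Stat 19:1347–1369
- Borwein P, Erdélyi T (1995) Polynomials and polynomial inequalities. Springer, New York
- Chardon H, Pathak R, Zhivotovskiy N (2026) Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507
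- Csiszár I, Shields PC (2000) The consistency of the BIC Markov order estimator. Ann Stat 28:1601–1619
- Gassiat E, van Handel R (2013) Consistent order estimation and minimal penalties. IEEE Trans Inf Theory 59:1115–1128
- Harremoës P, Vajda I (2008) On the Bahadur-efficient testing of uniformity by means of the entropy. IEEE Trans Inf Theory 54:321–331
- Inglot T, Ledwina T (1996) Asymptotic optimality of data-driven Neyman's tests for uniformity. Ann Stat 24:1982–2019
- Kallenberg WCM (1978) Asymptotic optimality of likelihood ratio tests in exponential families. Mathematical Centre Tracts 77, Amsterdam
- Kallenberg WCM, Ledwina T (1995) Consistency and Monte Carlo simulation of a data driven version of smooth goodness-of-fit tests. Ann Stat 23:1594–1608
- Ledwina T (1994) Data-driven version of Neyman's smooth test of fit. J Am Stat Assoc 89:1000–1005
- Mielniczuk J, Wojtyś M (2014) P-value model selection criteria for exponential families of increasing dimension. Metrika 77:257–284
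- Neyman J (1937) "Smooth test" for goodness of fit. Skand Aktuarietidskr 20:149–199
- Pokarowski P, Mielniczuk J (2011) P-values of likelihood ratio statistics for consistent model selection and testing. Unpublished manuscript, as cited in Mielniczuk and Wojtyś (2014)
- Portnoy S (1988) Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. Ann Stat 16:356–366
- Rakhmanov EA (1996) Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. Sb Math 187:1213–1228
- Ransford T (1995) Potential theory in the complex plane. Cambridge University Press, Cambridge
- Szegő G (1975) Orthogonal polynomials, 4th edn. American Mathematical Society, Providence
- Tusnády G (1977) On asymptotically optimal tests. Ann Stat 5:385–393
- Wong WH, Shen X (1995) Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. Ann Stat 23:339–362
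- Woodroofe M (1978) Large deviations of likelihood ratio statistics with applications to sequential testing. Ann Stat 6:72–84
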